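# Optimal rates and exact constants for conditional estimation along a random functional index under random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the conditional distribution and quantiles of an independently censored lifetime given a projection $\langle\theta,X\rangle$ of a Hilbertian covariate. The index $\theta$ is a Gaussian, possibly generalized, direction whose eigenvalues relative to the design are asymptotic to $Lj^{-\beta}$, $\beta>1$. No smoothness in $X$ is assumed. Suppose that the law of $X$ has a square integrable density with respect to a Gaussian measure, that the sample is $\alpha$-mixing of order $a>5$, and that the conditional density of the lifetime is bounded above and below on an interval containing the quantile, short of the end of follow-up. Then, for almost every $\theta$, a kernel quantile estimator converges almost completely at the rate $(\log n)^{(\beta+2)/4}/\sqrt n$, in a density-weighted uniform norm on compact intervals. No estimator has a faster rate. For independent data with known Gaussian design and known censoring law, we also find the exact minimax constant for the conditional distribution function, under a weighted integrated square loss averaged over $\theta$. It is governed by the entropy of the spectrum of a Gaussian kernel operator. Linear kernel smoothers of the projected data miss this constant by an explicit factor.

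**Keywords:** Conditional quantile, censored data, functional index, random projection, almost complete convergence, exact minimax constant, strong mixing

**MSC:** 62G05, 62G20, 62N02, 62M10

## 1 Introduction

Nonparametric regression on an infinite dimensional covariate typically has logarithmic rates (see Meister [17], Chowdhury and Chaudhuri [4]). The functional index approach of Ferraty *et al.* [8] avoids this by conditioning on one projection $\langle\theta,X\rangle$. Attaoui *et al.* [2] studied the conditional density in this setting, and Bouchentouf *et al.* [3] the conditional distribution.

Kadiri *et al.* [14] considered conditional quantiles for censored $\alpha$-mixing data. They gave almost complete rates for the quantile given $\langle\theta,X\rangle$, for a fixed index and over a family of indices. Their bounds rest on a Hölder condition and on conditions for marginal and joint small ball probabilities. When the projection has a density and only a Hölder exponent $b$ is known, the benchmark is the rate $(\log n/n)^{b/(2b+1)}$ of Stone [24].

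Our purpose is to determine how far such rates can be improved at a typical index, that is, one drawn from a Gaussian law. Such projections are used for inference on functional data, for instance by Cuesta-Albertos *et al.* [5].

Averaging over directions is a classical source of smoothness (see Kaufman [15], Falconer [7], Peres and Schlag [19], and recently Fraser and de Orellana [9]). In $\mathbb R^d$ it yields finitely many derivatives. Hall and Li [12] and Leeb [16] describe typical projections as $d\to\infty$. These works do not give optimal estimation rates for a fixed infinite dimensional design, and we know of no earlier result that does. We obtain the following, under the hypotheses of Sections 2 and 4.

1. For almost every index, the optimal almost complete rate for the conditional quantile is $(\log n)^{(\beta+2)/4}/\sqrt n$ (Theorems 3.1 and 3.2). Neither a Hölder condition nor a joint small ball condition is needed.
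2. For independent data with known Gaussian design and censoring law, we compute the minimax risk for the conditional distribution function up to a factor $1+o(1)$ (Theorem 4.1). The optimal estimator uses the whole curves, although the target involves one projection.
3. In the same setting we compute the risk of the best linear kernel smoother of the projected data (Theorem 4.2). For Brownian curves and a white noise index, it is asymptotically $\pi^2/(4\sqrt2)$ times the minimax risk.

Several tools are borrowed. Gaussian priors for exact constants go back to Pinsker [20], and lower bounds for a fixed law follow the approach of Antos *et al.* [1]. Golubev *et al.* [11] obtained nearly parametric exact risks when analyticity is assumed. Spectral truncation of kernel means appears in Muandet *et al.* [18]. Lemma 3.1 is a form of Schumacher's typical subspace argument [23], and its entropy function is that of a Gaussian quantum state (see Holevo *et al.* [13]).

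## 2 The model and the estimates

### 2.1 The functional nonparametric framework

Let $\mathcal H$ be a separable Hilbert space and $\nu$ a centered Gaussian measure on it with injective covariance $\Gamma$. Let $(X_i,T_i)$ be a strictly stationary sequence in $\mathcal H\times[0,\infty)$, distributed as $(X,T)$. The censoring times $C_i\ge0$ are i.i.d., independent of this sequence, with continuous distribution function $G=1-\bar G$. We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1_{\{T_i\le C_i\}}$ for $i\le n$.

Put $U=\langle\theta,X\rangle$ and $U_i=\langle\theta,X_i\rangle$, and let $p_\theta$ be the density of $U$. For a fixed $\gamma\in(0,1)$, the targets are
$$F(\theta,t,u)=\mathbb P(T\le t\mid U=u),\qquad \zeta_\theta(\gamma,u)=\inf\{t:F(\theta,t,u)\ge\gamma\}.$$
These are the quantities of [14] at $u=\langle\theta,x\rangle$. We do not suppose that $T$ depends on $X$ only through $U$. We write $g_\theta(t,u)=p_\theta(u)F(\theta,t,u)$ and $g_\theta(\infty,u)=p_\theta(u)$.

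The symbols $\mathbb P$ and $\mathbb E$ refer to the sample with $\theta$ fixed, and $\mathbb E_\theta$ averages over the index. The scalar product and norm of $L^2(\nu)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. As usual, $\Delta_n=\mathcal O_{a.co.}(r_n)$ means that $\sum_n\mathbb P(|\Delta_n|>cr_n)<\infty$ for some $c$. Estimators are jointly measurable in the sample, $\theta$ and $u$.

### 2.2 The estimators

Let $K$ be an even Schwartz function whose Fourier transform $\widehat K$ takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_h=h^{-1}K(\cdot/h)$, and let $\bar G_n$ be the Kaplan–Meier estimator of $\bar G$. Define
$$\hat g(t,u)=\frac1n\sum_{i=1}^n\frac{\delta_i\mathbf 1_{\{Y_i\le t\}}}{\bar G_n(Y_i)}K_h(u-U_i),\qquad \hat g(\infty,u)=\frac1n\sum_{i=1}^nK_h(u-U_i),$$
$$\hat\zeta_\theta(\gamma,u)=\inf\{t\in[0,\tau]:\hat g(t,u)/\hat g(\infty,u)\ge\gamma\}.\tag{2.1}$$
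Here $\tau$ is given by (H3) below, the infimum of the empty set is $\tau$, and a ratio with zero denominator is $0$. This is the estimator of [14] with a flat-top kernel and no smoothing in $t$.

### 2.3 Assumptions on the functional variable and the index

**(H0)** The index is independent of the sample and acts by
$$\langle\theta,x\rangle=\sum_{j\ge1}\sqrt{\lambda_j}\,z_jx_j,\qquad x_j=\langle\psi_j,x\rangle .$$
The $z_j$ are i.i.d. $\mathcal N(0,1)$, $\langle\Gamma\psi_j,\psi_k\rangle=\mathbf 1_{\{j=k\}}$, and $0<\lambda_j\sim Lj^{-\beta}$ with $L>0$, $\beta>1$. The law of $\theta$ is denoted by $\mu$.

**(H1)** The law of $X$ has a density $w\in L^2(\nu)$ with respect to $\nu$.

**(H2)** $(X_i,T_i)$ is $\alpha$-mixing with $\alpha(j)\le cj^{-a}$ for some $a>5$.

Under $\nu$ the $x_j$ are i.i.d. $\mathcal N(0,1)$, so the series in (H0) converges almost surely. A Gaussian element of $\mathcal H$ with covariance $\Sigma$ has such an expansion, the $\lambda_j$ being the nonzero eigenvalues of $\Sigma^{1/2}\Gamma\Sigma^{1/2}$. In that case $\sum\sqrt{\lambda_j}<\infty$, so $\beta>2$. The range $1<\beta\le2$ concerns generalized directions such as white noise, for which the $\lambda_j$ are the eigenvalues of $\Gamma$.

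### 2.4 The nonparametric model

**(H3)** There is $\tau>0$ with $\bar G(\tau)>0$ and $\mathbb P(T>\tau)>0$ such that, for all $x$, the conditional distribution function $F(\cdot\mid x)$ of $T$ given $X=x$ satisfies $F(\tau\mid x)\ge\gamma$ and has on $[0,\tau]$ a density with $0<\kappa_1\le f(t\mid x)\le\kappa_2$.

As a function of $x$, the conditional law is only required to be measurable.

## 3 Asymptotic study

Fix a compact interval $\mathcal S$ of positive length. For any estimator $\hat\zeta$ put
$$\Delta_n(\theta)=\operatorname*{ess\,sup}_{u\in\mathcal S}\,p_\theta(u)\,|\hat\zeta_\theta(\gamma,u)-\zeta_\theta(\gamma,u)|,\qquad r_n=\frac{(\log n)^{(\beta+2)/4}}{\sqrt n}.$$
The weight can be dropped when $p_\theta$ is bounded below on $\mathcal S$, as it is for Gaussian $X$.

### 3.1 The spectrum of the averaged projections

Let $e_s(x)=\exp(is\langle\theta,x\rangle)$ and define on $L^2(\nu)$ the operator $\rho_sm=\mathbb E_\theta[(m,e_s)e_s]$. It is positive, has trace one and a real kernel, and
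$$\mathbb E_\theta|(m,e_s)|^2=(\rho_sm,m).$$
Let $Q_{s,\ell}$ be its spectral projection on the eigenvalues not smaller than $e^{-\ell}$.

For $y>0$ let $N=N(y)$ be the positive root of $N(N+1)=y$, and set
$$\eta(y)=(N+1)\log(N+1)-N\log N,$$
$$I(\beta)=\int_0^\infty\eta(v^{-\beta})\,dv,\qquad s_n=L^{-1/2}\Big(\frac{\log n}{I(\beta)}\Big)^{\beta/2}.$$
We shall use the following comparison with Riemann sums. If $f\ge0$ is nondecreasing, $f(y)=\mathcal O(y^c)$ at $0$ for some $c>1/\beta$, and $f(y)=\mathcal O(\log y)$ at infinity, then
$$\sum_jf(s^2\lambda_j)\sim(Ls^2)^{1/\beta}\int_0^\infty f(v^{-\beta})\,dv\qquad(s\to\infty).\tag{3.1}$$

**Lemma 3.1.** *Assume (H0).*

*(i) There is $c_0=c_0(L,\beta)>0$ such that $\|\rho_s\|_{op}\le C\exp(-2c_0|s|^{2/\beta})$ for all $s$.*

*(ii) If $\ell_n\sim\log n$ and $\vartheta>1$, then $\operatorname{tr}(\rho_sQ_{s,\ell_n})\to0$ at $s=\pm\vartheta s_n$.*

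*(iii) Let $0<\vartheta^{2/\beta}<b<1$. For large $n$ there is a space $\mathcal V_n\subset L^2(\nu)$, spanned by at most $n^b$ real functions, whose orthogonal projection $P_n$ satisfies*
$$\sup_{|s|\le\vartheta s_n}\mathbb E_\theta\|e_s-P_ne_s\|^2\to0 .$$

The proofs of all lemmas are collected in Section 7.

### 3.2 Almost complete rate of convergence

**Theorem 3.1.** *Assume (H0)–(H3) and take $h=(A\log n)^{-\beta/2}$ with $A\ge1/c_0$. Then, for $\mu$-almost every $\theta$, the estimator (2.1) satisfies $\Delta_n(\theta)=\mathcal O_{a.co.}(r_n)$.*

*Proof.* Let $\mathcal T=[0,\tau]\cup\{\infty\}$. Put $V_i(t)=\delta_i\mathbf 1_{\{Y_i\le t\}}/\bar G(Y_i)$ for $t\le\tau$, and $V_i(\infty)=1$. The function $\tilde g(t,u)=n^{-1}\sum_iV_i(t)K_h(u-U_i)$ has expectation $K_h*g_\theta(t,\cdot)(u)$. We use the decomposition
$$\hat g-g_\theta=(\hat g-\tilde g)+(\tilde g-\mathbb E\tilde g)+(\mathbb E\tilde g-g_\theta)\tag{3.2}$$
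and three lemmas, valid under the hypotheses of the theorem.

**Lemma 3.2.** *For almost every $\theta$, the functions $g_\theta(t,\cdot)$, $t\in\mathcal T$, have bounded continuous versions, and $\sup_{t\in\mathcal T,u\in\mathbb R}|\mathbb E\tilde g-g_\theta|=\mathcal O(n^{-1/2})$.*

**Lemma 3.3.** *Let $k$ be the positive or the negative part of $K$. For almost every $\theta$,*
$$\sup_{t\in\mathcal T,\,u\in\mathcal S}\Big|\frac1n\sum_{i=1}^nV_i(t)k_h(u-U_i)-\mathbb E[V_1(t)k_h(u-U_1)]\Big|=\mathcal O_{a.co.}(r_n).$$

**Lemma 3.4.** $\sup_{t\le\tau}|\bar G_n(t)-\bar G(t)|=\mathcal O_{a.co.}(\sqrt{\log n/n})$.

Lemmas 3.2 and 3.3 bound the last two terms of (3.2). They also give $\sup_{u\in\mathcal S}n^{-1}\sum_i|K_h(u-U_i)|=\mathcal O_{a.co.}(1)$, so Lemma 3.4 bounds the first term. Hence
$$\varepsilon:=\sup_{\mathcal T\times\mathcal S}|\hat g-g_\theta|=\mathcal O_{a.co.}(r_n).$$

By (H3), $F(\theta,\cdot,u)$ is continuous on $[0,\tau]$, increases with slope at least $\kappa_1$, and reaches $\gamma$ there. If $p_\theta(u)>2\varepsilon$, the ratio in (2.1) is within $4\varepsilon/p_\theta(u)$ of it. Therefore $p_\theta(u)|\hat\zeta_\theta-\zeta_\theta|\le4\varepsilon/\kappa_1$. If $p_\theta(u)\le2\varepsilon$, the same quantity is at most $2\tau\varepsilon$. $\square$

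### 3.3 Optimality of the rate

In the next result the law of the data does not change with $n$.

**Theorem 3.2.** *Assume (H0), let the data be i.i.d. with $X\sim\nu$, and fix $\tau>0$ with $\bar G(\tau)>0$. There is a probability measure $\Pi$ on conditional laws satisfying (H3) with the following property. For every sequence of estimators, for $\Pi$-almost every law and $\mu$-almost every $\theta$, there is $c>0$ such that*
$$\sum_n\mathbb P\big(\Delta_n(\theta)>cr_n\big)=\infty .$$
*This remains true if the uncensored lifetimes are observed.*

*Proof.* Independent censoring is a randomization, so it suffices to treat uncensored data. Apply Lemma 3.1(iii) with $b=1/8$ and a fixed admissible $\vartheta$. For $k\ge k_0$ let $(\varphi_{k,l})_l$ be a real orthonormal basis of $\mathcal V_{2^k}$. Let $\Pi$ be the law of an array $\omega=(\omega_{k,l})$ of independent standard normal variables, and put
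$$W_\omega=\sum_{k\ge k_0}2^{-k/8}\sum_l\omega_{k,l}\varphi_{k,l},\qquad m_\omega=\tfrac12\tanh W_\omega .$$
The series converges in $L^2(\nu)$ almost surely, since $\int\|W_\omega\|^2d\Pi\le\sum_k2^{-k/8}$. With $\tau'=3\tau/(1+2\gamma)$, define
$$F_\omega(t\mid x)=y+m_\omega(x)\,y(1-y),\qquad y=t/\tau'\in[0,1].\tag{3.3}$$
These laws satisfy (H3) with $\kappa_1=1/(2\tau')$ and $\kappa_2=3/(2\tau')$. Write $\mathbb P_\omega$ for the law of the sample and $\zeta^\omega_\theta$ for the conditional quantile.

**Lemma 3.5.** *For almost every $\theta$ and every $\epsilon>0$, there are $c>0$ and infinitely many $k$ with the following property. For each $n\in[2^k,2^{k+1})$ there are a vector $\mathbf v_n$ of Euclidean norm at most $n^{-1/4}$, supported on the coordinates of level $k$, and a set $A_n$ with $\Pi(A_n)\ge1-\epsilon$, such that for $\omega\in A_n$*
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega+\mathbf v_n})\le\tfrac12\log n,\qquad\operatorname*{ess\,sup}_{\mathcal S}p_\theta\,|\zeta_\theta^\omega-\zeta_\theta^{\omega+\mathbf v_n}|>2cr_n .$$

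Fix such a $\theta$. Suppose that the set of $\omega$ for which the series converges for every $c$ has probability $4\epsilon>0$. Take $c$ from the lemma, put $q_n(\omega)=\mathbb P_\omega(\Delta_n>cr_n)$, and choose $B$ so that $E=\{\sum_nq_n\le B\}$ has $\Pi(E)\ge3\epsilon$. Below, $n$ runs through the dyadic blocks given by the lemma.

The total variation distance between $\Pi$ and its translate by $\mathbf v_n$ tends to zero. Moreover, $E$ can be approximated in measure by sets depending on finitely many levels, and each such set is invariant under this translation for large $n$. Hence $\Pi(E\,\triangle\,(E-\mathbf v_n))\to0$. For large $n$, the set of $\omega\in A_n\cap E$ with $\omega+\mathbf v_n\in E$ thus has probability at least $\epsilon$.

On this set we apply the inequality $P(A^c)+P'(A)\ge\frac12e^{-\mathrm{KL}(P,P')}$, valid for any event $A$ (see [25, Lemma 2.6]). It gives
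$$q_n(\omega)+q_n(\omega+\mathbf v_n)\ge\tfrac12n^{-1/2}.$$
Using near invariance once more, $\Pi(E\cap\{q_n\ge n^{-1/2}/4\})\ge\epsilon/3$ for large $n$. Therefore
$$B\ge\int_E\sum_nq_n\,d\Pi\ge\frac{\epsilon}{12}\sum n^{-1/2}=\infty,$$
where the last sum runs over infinitely many dyadic blocks. This is a contradiction, and Fubini's theorem completes the proof. $\square$

## 4 Exact minimax constants

In this section (H0) holds, the data are i.i.d. with $X\sim\nu$, and $\nu$, $\mu$ and $G$ are known. Fix $t\ge0$ with $\bar G(t)>0$. Let $\mathcal P$ be the class of **all** conditional laws of $T$ given $X$. The risk is
$$R(\hat F,P)=\mathbb E_\theta\mathbb E\int\{\hat F(\theta,t,u)-F(\theta,t,u)\}^2p_\theta(u)^2\,du .$$

Put $m=F(t\mid\cdot)-\frac12$. The Fourier transform of $p_\theta\{F(\theta,t,\cdot)-\frac12\}$ is $M(s)=\int me_s\,d\nu$. If $\hat M$ is that of $p_\theta(\hat F-\frac12)$, then
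$$R(\hat F,P)=\frac1{2\pi}\int\mathbb E_\theta\mathbb E|\hat M(s)-M(s)|^2\,ds.\tag{4.1}$$
We use the synthetic responses
$$Z_i=\frac12\Big\{\frac{\delta_i\mathbf 1_{\{Y_i\le t\}}}{\bar G(Y_i)}-\frac{\mathbf 1_{\{Y_i>t\}}}{\bar G(t)}\Big\}.$$
Conditioning on $(X_i,T_i)$ shows that
$$\mathbb E(Z_i\mid X_i)=m(X_i),\qquad\mathbb E(Z_i^2\mid X_i)\le\sigma^2:=\frac1{4\bar G(t)}.\tag{4.2}$$
Equality holds for the *two-point law* associated with $m$, under which $T\in\{t,t+1\}$ and $\mathbb P(T=t\mid X)=\frac12+m(X)$.

By Lemma 3.1(i), for any sufficiently large constant $B$ and all large $n$,
$$\sup_{|s|>Bs_n}\|\rho_s\|_{op}+\int_{|s|>Bs_n}\|\rho_s\|_{op}\,ds\le n^{-2}.\tag{4.3}$$

### 4.1 The minimax risk

**Theorem 4.1.** *Under the conditions of this section,*
$$\inf_{\hat F}\sup_{P\in\mathcal P}R(\hat F,P)\sim\frac{s_n}{4\pi\bar G(t)\,n}.$$
*The infimum is attained asymptotically by the estimator defined through*
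$$\hat M(s)=\frac1n\sum_{i=1}^nZ_i\,(Q_{s,\ell_n}e_s)(X_i),\qquad\ell_n=\log(n\log n).\tag{4.4}$$

*Proof. Upper bound.* Write $Q=Q_{s,\ell_n}$. By (4.2), the variance of $\hat M(s)$ averaged over $\theta$ is at most $\sigma^2\operatorname{tr}(\rho_sQ)/n$. This trace is at most one, and it vanishes for $|s|>Bs_n$ by (4.3). Lemma 3.1(ii) and dominated convergence give
$$\int\operatorname{tr}(\rho_sQ)\,ds\le(2+o(1))s_n.$$
The averaged squared bias equals
$$(\rho_s(1-Q)m,m)\le\min\{(n\log n)^{-1},\|\rho_s\|_{op}\}.$$
Its integral is $o(s_n/n)$ by (4.3). Thus (4.1) is at most $(1+o(1))\sigma^2s_n/(\pi n)$, uniformly over $\mathcal P$.

*Lower bound.* Fix $0<\vartheta<1$ and $b\in(\vartheta^{2/\beta},1)$. Let $\varphi_1,\dots,\varphi_d$ be a real orthonormal basis of $\mathcal V_n$ from Lemma 3.1(iii). With independent standard normal $\omega_l$, put
$$W=\varsigma\sum_{l\le d}\omega_l\varphi_l,\qquad\varsigma^2=n^{-(1+b)/2},\qquad m=\tfrac12\sin2W,$$
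and take the associated two-point law as prior. Note that $n\varsigma^2\to\infty$ and $d\varsigma^2\to0$. We reveal all the $C_i$, and reveal $T_i$ when $C_i\ge t$. This can only lower the Bayes risk.

Fix $\theta$ and $s$, and write $e_s=f_1+if_2$. For $j=1,2$ we estimate $(m,f_j)$ and differentiate in $\omega$ along the direction that moves $W$ by $P_nf_j$. In this direction:

* the Fisher information of the prior is $\|P_nf_j\|^2/\varsigma^2$;
* the Fisher information of the sample is $4n\bar G(t)\|P_nf_j\|^2$, because $\frac14-m^2=\frac14\cos^22W$;
* the derivative of the target has prior mean $(\chi P_nf_j,f_j)$, where $\chi(x)$ is the prior mean of $\cos2W(x)$.

The van Trees inequality [10] bounds the Bayes risk from below by the square of the last quantity divided by the sum of the two informations. Here it follows from one Gaussian integration by parts, since the target is bounded and the likelihood is smooth and bounded.

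We have $\chi=\exp(-2\varsigma^2\sum_l\varphi_l^2)$, so $\|1-\chi\|^2\le2d\varsigma^2$. Since $f_1^2+f_2^2=1$,
$$\sum_j(\chi P_nf_j,f_j)\ge\|P_ne_s\|^2-\sqrt{2d\varsigma^2},\qquad\sum_j\|P_nf_j\|^2\le1.$$
Adding the two van Trees bounds and applying the Cauchy–Schwarz inequality, we see that the Bayes risk for $M(s)$ is at least
$$\frac{\big(\|P_ne_s\|^2-\sqrt{2d\varsigma^2}\big)_+^2}{4n\bar G(t)+\varsigma^{-2}}.$$
By Lemma 3.1(iii), its average over $\theta$ is $(1-o(1))\sigma^2/n$ uniformly in $|s|\le\vartheta s_n$. Insert this in (4.1) and let $\vartheta\uparrow1$. $\square$

### 4.2 The best kernel estimator

Since $p_\theta$ is known, the linear kernel estimators based on the $Z_i$ are
$$\hat F_k(\theta,t,u)=\frac12+\frac1{np_\theta(u)}\sum_{i=1}^nZ_i\,k(u-U_i),\qquad k\in L^2(\mathbb R).\tag{4.5}$$
The function $k$ includes the bandwidth. It may depend on $n$ and $\theta$, but not on the sample. Define
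$$q(y)=\begin{cases}y,&y\le1/2,\\ \frac12\log(2ey),&y>1/2,\end{cases}\qquad J(\beta)=\int_0^\infty q(v^{-\beta})\,dv=\frac{2^{1/\beta}\beta^2}{2(\beta-1)},$$
and $\tilde s_n=L^{-1/2}(\log n/J(\beta))^{\beta/2}$.

**Theorem 4.2.** *Under the conditions of this section,*
$$\inf_k\sup_{P\in\mathcal P}R(\hat F_k,P)\sim\frac{\tilde s_n}{4\pi\bar G(t)\,n}.$$

*Proof.* For fixed $\theta$, with $v(s)=\mathbb EZ_1^2-|M(s)|^2\le\sigma^2$,
$$\mathbb E|\hat M(s)-M(s)|^2=|\hat k(s)|^2v(s)/n+|1-\hat k(s)|^2|M(s)|^2.\tag{4.6}$$
Given $\vartheta>0$, put $s_*=\vartheta\tilde s_n$ and $y_j=s_*^2\lambda_j$. By (3.1),
$$\sum_jq(y_j)\sim\vartheta^{2/\beta}\log n,\qquad\sum_j\min(1,y_j)=\mathcal O(\log n).\tag{4.7}$$

*Lower bound.* Let $\vartheta<1$. Define $c_j\ge0$ by $1+4c_j^2=\max(1,2y_j)$, so that finitely many $c_j$ are nonzero. Take the two-point law associated with
$$m(x)=\tfrac12\cos\Big(\phi+\sum_jc_jx_j^2\Big),$$
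where $\phi$ is uniform on $[0,2\pi]$. A Gaussian integral gives $M(s)=\frac12\operatorname{Re}\{e^{i\phi}\Psi(s)\}$, where
$$\Psi(s)=\prod_j(1-2ic_j)^{-1/2}\exp\Big\{-\frac{s^2\lambda_jz_j^2}{2(1-2ic_j)}\Big\}.$$
The modulus $|\Psi(s)|$ decreases in $|s|$, and $|\Psi(0)|\to0$. Hence $v(s)\to\sigma^2$ uniformly. Furthermore,
$$-\log|\Psi(s_*)|^2=\sum_j\Big\{\tfrac12\log\max(1,2y_j)+\min(y_j,\tfrac12)z_j^2\Big\}$$
has mean $\sum_jq(y_j)$ and variance $\mathcal O(\log n)$.

Fix $b\in(\vartheta^{2/\beta},1)$. With $\mu$-probability tending to one, $|\Psi(s)|^2\ge n^{-b}$ for all $|s|\le s_*$. Thus $n|M(s)|^2\to\infty$ in probability with respect to $(\theta,\phi)$, uniformly in $|s|\le s_*$.

As in Watson and Leadbetter [26], the minimum of (4.6) over $\hat k(s)$ is
$$\frac{v(s)}n\cdot\frac{n|M(s)|^2}{v(s)+n|M(s)|^2}.$$
By (4.1), the risk averaged over $\phi$ is at least $(1-o(1))\sigma^2s_*/(\pi n)$ for every $k$. Let $\vartheta\uparrow1$.

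*Upper bound.* Let $\vartheta>1$ and $0<\epsilon\le1/2$, and put $v_j=\max(1-2y_j,\epsilon)$. Let $\mu'$ be the law of the index when the $z_j$ have variances $1/v_j$. Since $\sum_j(1-v_j)<\infty$, the two laws are equivalent, and
$$\log\frac{d\mu}{d\mu'}=\frac12\sum_j\{-\log v_j-(1-v_j)z_j^2\}.$$
Under $\mu$ this variable has mean $\bar\ell=\frac12\sum_j(-\log v_j-1+v_j)$ and variance $\mathcal O(\log n)$. So the set $\Theta_n$ on which it is at most $\bar\ell+\epsilon\log n$ satisfies $\mu(\Theta_n)\to1$.

For $|s|\ge s_*$, the bound $|m|\le1$ and the positivity of the Gaussian kernel give
$$\int|M(s)|^2d\mu'\le\iint\exp\Big\{-\frac{s^2}2\sum_j\frac{\lambda_j}{v_j}(x_j-x_j')^2\Big\}d\nu(x)\,d\nu(x')\le\prod_j\Big(1+\frac{2y_j}{v_j}\Big)^{-1/2}.$$
Consequently
$$\int_{\Theta_n}|M(s)|^2d\mu\le n^\epsilon\exp\Big[-\frac12\sum_j\{\log(v_j+2y_j)+1-v_j\}\Big].$$
Half of the $j$th summand equals $q(y_j)$ if $v_j=1-2y_j$. Otherwise it is at least $q(y_j)-\epsilon/2$. The second case requires $y_j\ge1/4$, so it occurs for at most $C\log n$ indices, with $C$ independent of $\epsilon$. By (4.7), for $\epsilon$ small enough the right side is at most $n^{-1-\epsilon}$ for large $n$.

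Take $B$ in (4.3) such that $Bs_n\ge s_*$. Choose $\hat k=\mathbf 1_{[-s_*,s_*]}$ for $\theta\in\Theta_n$, and $\hat k=\mathbf 1_{[-Bs_n,Bs_n]}$ otherwise. The integrated squared bias is at most $2Bs_nn^{-1-\epsilon}+n^{-2}$. The variance contributes at most $\sigma^2\{s_*+Bs_n\,\mu(\Theta_n^c)\}/(\pi n)$ to the risk. Both bounds are uniform over $\mathcal P$, and we let $\vartheta\downarrow1$. $\square$

**Corollary 4.1.** *The ratio of the risks in Theorems 4.2 and 4.1 tends to $\{I(\beta)/J(\beta)\}^{\beta/2}$. This limit exceeds one for every $\beta>1$ and tends to infinity as $\beta\downarrow1$.*

*Proof.* For $y\ge1/2$,
$$\eta(y)-q(y)=(N+\tfrac12)\log(1+1/N)-\tfrac12\log(2e)>1-\tfrac12\log(2e)>0.$$
The function $\eta$ is concave, since $\eta'(y)=\log(1+1/N)/(2N+1)$, and $\eta(0+)=0$. Hence $\eta(y)>y$ on $(0,1/2]$ as well, and $I>J$. Finally, $\eta(y)/y\to\infty$ as $y\to0$. Thus $(\beta-1)I(\beta)\to\infty$ as $\beta\downarrow1$, while $(\beta-1)J(\beta)\to1$. $\square$

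## 5 Examples

Let $\mathcal H=L^2[0,1]$ and let $\nu$ be the Wiener measure. By Girsanov's theorem, (H1) holds for a diffusion started at $0$ with unit volatility and any bounded measurable drift. The substitution $N=1/(e^x-1)$ gives
$$I(\beta)=\int_0^\infty\{N(N+1)\}^{-1/\beta}\log(1+1/N)\,dN=\int_0^\infty x\,\{2\sinh(x/2)\}^{2/\beta-2}\,dx .$$

**Example 5.1.** Let $\theta$ be white noise. Then $\lambda_j=\{\pi(j-\frac12)\}^{-2}$, $I(2)=\pi^2/2$ and $J(2)=2\sqrt2$. The optimal almost complete rate for the quantile is $\log n/\sqrt n$. For Brownian curves, the minimax risk and the best kernel risk are respectively equivalent to
$$\frac{\log n}{2\pi^2\,\bar G(t)\,n}\qquad\text{and}\qquad\frac{\log n}{8\sqrt2\,\bar G(t)\,n}.$$

**Example 5.2.** Let $\theta$ be a Brownian path. Then $\lambda_j=\{\pi(j-\frac12)\}^{-4}$, and the optimal almost complete rate is $(\log n)^{3/2}/\sqrt n$. Numerically $I(4)\approx3.764$ and $J(4)\approx3.171$, so the ratio in Corollary 4.1 is about $1.41$.

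## 6 Remarks on the single index

The two constants have different origins. A kernel estimator must keep every frequency at which $|M(s)|^2$ can exceed $1/n$, and it pays the full variance for each. The estimator (4.4) keeps only the part of $e_s$ lying in a space of dimension at most $n\log n$. Once the entropy $\sum_j\eta(s^2\lambda_j)$ passes $\log n$, that part has small norm, yet it accounts for $M(s)$ up to a negligible bias.

The results concern almost every index, or an average over indices. They are not uniform in $\theta$. In particular, they say nothing about the true index of a correctly specified single index model, which is one fixed direction.

The exact constants are proved only for the conditional distribution function, with independent data and known $\nu$ and $G$. Theorem 4.2 covers the class (4.5). We do not know whether a nonlinear estimator based only on $(U_i,Y_i,\delta_i)$ can reach the constant of Theorem 4.1.

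## 7 Proofs of technical lemmas

*Proof of Lemma 3.1.* The kernel of $\rho_s$ is $\prod_j\exp\{-s^2\lambda_j(x_j-x_j')^2/2\}$. On $L^2(\mathcal N(0,1))$, the kernel $\exp\{-y(x-x')^2/2\}$ has the eigenvalues $N^k/(N+1)^{k+1}$, $k\ge0$, with $N=N(y)$ (see [21, Section 4.3.1]). The finite tensor products converge to $\rho_s$ in Hilbert–Schmidt norm.

Put $N_j=N(s^2\lambda_j)$, so that $\sum_jN_j\le s^2\sum_j\lambda_j<\infty$. It follows that the nonzero eigenvalues of $\rho_s$ are the masses of the atoms of a sequence $(k_j)$ of independent geometric variables with means $N_j$. The largest is
$$\prod_j(1+N_j)^{-1}\le2^{-\#\{j:\,s^2\lambda_j\ge2\}},$$
which proves (i).

Minus the logarithm of the mass at $(k_j)$ is
$$D_s=\sum_j\{\log(1+N_j)+k_j\log(1+1/N_j)\}.$$
Hence $\operatorname{tr}(\rho_sQ_{s,\ell})=\Pr(D_s\le\ell)$. The mean of $D_s$ is $\sum_j\eta(s^2\lambda_j)$. It increases with $|s|$, and by (3.1) it is equivalent to $\vartheta^{2/\beta}\log n$ at $s=\vartheta s_n$. For any $c\in(1/\beta,1)$, the variance is
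$$\sum_jN_j(N_j+1)\log^2(1+1/N_j)\le C\sum_j\min\{1,(s^2\lambda_j)^c\}\le C(1+|s|^{2/\beta}).$$
Chebyshev's inequality gives (ii).

For (iii), take $b'\in(\vartheta^{2/\beta},b)$. Let $\mathcal V_n$ be the sum of the ranges of $Q_{s,b'\log n}$ over $s\in(\log n)^{-1}\mathbb Z$ with $|s|\le\vartheta s_n$. Each range has dimension at most $n^{b'}$, because $\rho_s$ has trace one. So $\dim\mathcal V_n\le n^b$ for large $n$. Uniformly over the grid,
$$\mathbb E_\theta\|e_s-P_ne_s\|^2\le\Pr(D_s>b'\log n)=\mathcal O(1/\log n).$$
The remaining values of $s$ are covered by $\mathbb E_\theta\|e_s-e_{s'}\|^2\le(s-s')^2\sum_j\lambda_j$. $\square$

*Proof of Lemma 3.2.* For every $t\in\mathcal T$, the Fourier transform of the measure $\mathbb P(U\in du,T\le t)$ is bounded in modulus by
$$\Phi(s)=|(w,e_s)|+\int_0^\tau|(wf(t'\mid\cdot),e_s)|\,dt'.$$
By (H1), (H3) and Lemma 3.1(i), $\mathbb E_\theta\Phi(s)\le C\exp(-c_0|s|^{2/\beta})$. So $\int\Phi(s)\exp(c_0|s|^{2/\beta}/2)\,ds<\infty$ for almost every $\theta$. Fourier inversion gives the continuous versions and bounds the bias by
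$$\int_{|s|>1/h}\Phi(s)\,ds=\mathcal O(n^{-c_0A/2}).\qquad\square$$

*Proof of Lemma 3.3.* For each $n$, take grids of mesh $h^2n^{-1/2}$ in $[0,\tau]$ and in $\mathcal S$, and add $t=\infty$. This gives $n^{1+o(1)}$ pairs $(t,u)$. Put $\xi_i=h^{-1/2}V_i(t)k((u-U_i)/h)$. Let $\Xi_j(\theta)$ be the supremum of $|\operatorname{Cov}(\xi_1,\xi_{1+j})|$ over all the countably many triples $(h,t,u)$ so obtained.

*Step 1: covariances.* We claim that $\mathbb E_\theta\Xi_j\le C\alpha(j)^{1/2}$, with $\alpha(0)=1/4$. By monotone convergence it suffices to consider finitely many triples. Choose a maximizing triple $(h,t,u)$ and the sign $\varepsilon$ of its covariance, as measurable functions of $\theta$.

Regard $\xi_1$ and $\varepsilon\xi_{1+j}$ as random elements of $L^2(\mu)$. For Hilbert space valued variables, Dehling and Philipp [6, Lemma 2.2] proved that
$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le15\,\alpha^{1/2}(\mathbb E\|\xi\|^4)^{1/4}(\mathbb E\|\xi'\|^4)^{1/4},$$
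where $\alpha$ is the mixing coefficient between them. Adjoining the independent $C_i$ does not change the mixing coefficients. Also $\|\xi_i\|^2_{L^2(\mu)}\le\bar G(\tau)^{-2}\Lambda(X_i)$, where
$$\Lambda(x)=\int\frac1{h(\theta)}\,k^2\Big(\frac{u(\theta)-\langle\theta,x\rangle}{h(\theta)}\Big)d\mu(\theta).$$
Since $\mathbb E\Lambda(X)^2\le\|w\|(\int\Lambda^4d\nu)^{1/2}$, it remains to bound $\int\Lambda^4d\nu$.

Let $\theta_1,\dots,\theta_4$ be independent copies of $\theta$. Let $\mathbf G$ be the covariance matrix of $(\langle\theta_i,x\rangle)_{i\le4}$ under $\nu$. The density of this vector is at most $(\det\mathbf G)^{-1/2}$, so
$$\int\Lambda^4d\nu\le\Big(\int k^2\Big)^4\,\mathbb E_\theta(\det\mathbf G)^{-1/2}.$$
The matrix $\mathbf G$ dominates $\min_{j\le5}\lambda_j$ times a $4\times4$ Wishart matrix with five degrees of freedom. The determinant of the latter is a product of independent $\chi^2_5,\chi^2_4,\chi^2_3,\chi^2_2$ variables. The expectation is therefore finite, and the claim follows. As $a>2$, we obtain $\sum_j\Xi_j(\theta)<\infty$ for almost every $\theta$.

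*Step 2: deviations.* We use the Fuk–Nagaev inequality of Rio [22, Theorem 6.2]. For centered, uniformly bounded variables $\xi_i'$ with $\alpha(j)\le cj^{-a}$, for $r\ge1$, $\lambda>0$ and $\Sigma_n\ge\sum_{i,j\le n}|\operatorname{Cov}(\xi_i',\xi_j')|$,
$$\mathbb P\Big(\Big|\sum_{i\le n}\xi_i'\Big|\ge4\lambda\Big)\le4\Big(1+\frac{\lambda^2}{r\Sigma_n}\Big)^{-r/2}+Cn\,r^a\lambda^{-(a+1)}.\tag{7.1}$$
Apply it to the centered variables $h^{1/2}\xi_i$. Step 1 allows $\Sigma_n=C_\theta nh$. Take $r=(\log n)^2$ and $\lambda=B\sqrt{nh\log n}$. After a union bound over the grid, the right side is at most
$$n^{1+o(1)-B^2/(4C_\theta)}+n^{(3-a)/2+o(1)}.$$
This is summable for large $B$, because $a>5$. The resulting deviation is $4\lambda/(nh)=\mathcal O(r_n)$.

The empirical mean and its expectation are Lipschitz in $u$ with constant $Ch^{-2}$. Both are nondecreasing in $t\in[0,\tau]$, and the expectation is Lipschitz in $t$ with constant $Ch^{-1}$ by (H3). Passing from the grid to $\mathcal T\times\mathcal S$ therefore costs $\mathcal O(n^{-1/2})$. $\square$

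*Proof of Lemma 3.4.* Let $H(t)=\mathbb P(Y_1\ge t)$ and $H^0(t)=\mathbb P(Y_1\le t,\delta_1=0)$, with empirical versions $H_n$ and $H_n^0$. Both functions are monotone and continuous on $[0,\tau]$, and $H(\tau)>0$. Apply (7.1) with $\Sigma_n=Cn$, $r=(\log n)^2$ and $\lambda=B\sqrt{n\log n}$ at $\mathcal O(\sqrt n)$ quantile points. This gives
$$\varepsilon_n:=\sup_{[0,\tau]}(|H_n-H|+|H_n^0-H^0|)=\mathcal O_{a.co.}(\sqrt{\log n/n}).$$
Almost surely no censoring time is tied with another observation. On $\{\varepsilon_n\le H(\tau)/2\}$, expanding the logarithm of the product-limit formula gives, uniformly on $[0,\tau]$,
$$-\log\bar G_n(t)=\int_0^t\frac{dH_n^0}{H_n}+\mathcal O(1/n),\qquad\text{while}\qquad-\log\bar G(t)=\int_0^t\frac{dH^0}{H}.$$
Replacing $H_n$ by $H$ changes the first integral by at most $2\varepsilon_n/H(\tau)^2$. Integration by parts bounds $|\int_0^tH^{-1}d(H_n^0-H^0)|$ by $2\varepsilon_n/H(\tau)$. $\square$

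*Proof of Lemma 3.5.* At level $k$, put $h=2/(\vartheta s_{2^k})$, $P=P_{2^k}$ and
$$\chi_u(x)=h^{-1/2}K((u-\langle\theta,x\rangle)/h).$$
Plancherel's formula in $u$ and Lemma 3.1(iii) give
$$\mathbb E_\theta\int\|\chi_u-P\chi_u\|^2du=\frac h{2\pi}\int\widehat K(hs)^2\,\mathbb E_\theta\|e_s-Pe_s\|^2ds\to0 .$$
By Fatou's lemma, for almost every $\theta$ the inner integral on the left tends to zero along a subsequence of levels. Fix such a $\theta$ and such a subsequence. Constants may now depend on $\theta$.

Let $v(x)=\int W_\omega(x)^2d\Pi$, which is $\nu$-integrable. We have $\iint\chi_u^2v\,d\nu\,du=\int K^2\cdot\int v\,d\nu$. By Markov's inequality we can choose, at each level, a point $u$ in the middle third of $\mathcal S$ such that $\chi=\chi_u$ satisfies
$$\|\chi-P\chi\|\to0,\qquad\int\chi^2v\,d\nu\le C .$$
Since $p_\theta$ is a Gaussian density, $\|\chi\|$ is bounded above and below, and $\|\chi\mathbf 1_{\{U\notin\mathcal S\}}\|\to0$. Another application of Markov's inequality gives $R$, independent of $k$, such that
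$$A_n=\Big\{\omega:\int\chi^2\mathbf 1_{\{|W_\omega|\le R\}}d\nu\ge\|\chi\|^2/2\Big\}$$
has probability at least $1-\epsilon$.

Put $d_n=c_1\sqrt{\log n/n}$. Let $\mathbf v_n$ have the level $k$ coordinates $2^{k/8}d_n(\chi,\varphi_{k,l})$. Its norm is at most $n^{1/8}d_n\|\chi\|\le n^{-1/4}$ for large $n$, and it adds $d_nP\chi$ to $W_\omega$. Write $m=m_\omega$ and $m'=m_{\omega+\mathbf v_n}$. Then $\|m'-m\|\le d_n\|\chi\|$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence in (3.3),
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega+\mathbf v_n})\le n\|m'-m\|^2\le\tfrac12\log n$$
for a small enough $c_1$.

Now let $\omega\in A_n$. The function $\tanh$ is increasing, with derivative bounded below on $[-R-1,R+1]$, and $d_n\sup|\chi|\le1$ for large $n$. Therefore
$$(m'-m,\chi)\ge\tfrac12\big(\tanh(W_\omega+d_n\chi)-\tanh W_\omega,\chi\big)-d_n\|\chi-P\chi\|\,\|\chi\|\ge c_2d_n .$$
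The event $\{U\notin\mathcal S\}$ contributes $o(d_n)$ to the left side. With $m_\theta(u)=\mathbb E(m(X)\mid U=u)$, the rest is at most
$$\sqrt h\,\int|K|\cdot\operatorname*{ess\,sup}_{\mathcal S}p_\theta|m'_\theta-m_\theta|.$$
So this supremum is at least $c_3d_n/\sqrt h\ge c_4r_n$.

Finally, by (3.3), $y=\zeta_\theta^\omega(\gamma,u)/\tau'$ lies in $[2\gamma/3,(1+2\gamma)/3]$ and satisfies
$$m_\theta(u)=\frac{\gamma-y}{y(1-y)}.$$
The right side is Lipschitz on that interval, so the separation passes to the quantiles. $\square$
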